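\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}

\allowdisplaybreaks

\begin{document}

\title{Minimality and Uniqueness of Maximal Quantum Leakage among Composable Measurement-Based Leakage Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Maximal quantum leakage is derived from basic requirements on measures of information leakage. Consider a real-valued function of quantum encodings of classical data, with finite alphabets and dimensions. Suppose that it (i) equals the supremum of its values on measurement outcomes, (ii) does not increase under pre- and post-processing with shared randomness, (iii) is subadditive under tensor products, and (iv) equals $\log_2 N$ when a secret with $N$ values is disclosed. Every such function is shown to be at least as large as maximal quantum leakage on every encoding, including the classical ones. Furthermore, the only additive functions satisfying (i) and (ii) are the nonnegative multiples of maximal quantum leakage. Neither continuity nor a functional form is assumed. Both statements fail in classical information theory, where all R\'enyi capacities meet the requirements. As a consequence, every monotone, quasiconvex, and normalized classical measure that falls below maximal leakage on even one channel is strictly superadditive, for some pair of quantum encodings, under joint measurements. The proof starts from a counterexample to Fuglede's conjecture on translational tiles.
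\end{abstract}

\maketitle

\section{Introduction}
This paper asks how much freedom a security analyst has in deciding what a quantum state ``leaks'' about the classical data that it encodes. Issa, Wagner, and Kamath~\cite{issa} listed requirements for a measure of leakage and showed that maximal leakage meets them. Farokhi~\cite{farokhi} carried this program over to quantum encodings. His measure, maximal quantum leakage, is the logarithm of the largest factor by which a measurement can improve the probability of guessing a randomized function of the data. These works show that one particular measure satisfies the requirements. They leave open whether the requirements lead to that measure.

The question matters because maximal leakage is conservative. It can be dominated by events of very small probability, and a mechanism designed to keep it small may sacrifice much utility. In the classical setting there are less conservative alternatives. Shannon capacity and the R\'enyi capacities, which include maximal $\alpha$-leakage~\cite{liao}, satisfy data processing, add over independent releases, and assign one bit to a disclosed bit.

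In the quantum setting, the familiar alternatives give something up. One can maximize a classical measure over the adversary's measurements, as is done in~\cite{farokhi}. The result is operational, since it describes what an adversary can actually observe. For Shannon capacity, however, it does not compose: a joint measurement of two systems can reveal more than the sum of what they reveal separately~\cite{holevo79,chung}. One can instead use Holevo capacity or the sandwiched R\'enyi capacities. These compose, but in general no measurement of a single copy attains them. One might hope that a better choice of classical measure would give both properties. The main result of this paper is that no such choice exists:
\begin{quote}
Among real-valued measures that are determined by measurements, satisfy data processing with shared randomness, are subadditive, and are correctly normalized on full disclosure, maximal quantum leakage is the smallest on every encoding.
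\end{quote}
Therefore, a guarantee of at most $\varepsilon$ bits in any such measure implies that access to the state improves the probability of guessing any function of the data by a factor of at most $2^\varepsilon$. This holds although guessing appears nowhere in the requirements. If the measure is additive, then it is \textit{equal} to maximal quantum leakage. The conclusion also covers classical channels, so that consistency with quantum theory selects maximal leakage from the continuum of classical candidates.

A few remarks on related work are in order. Axioms for classical privacy and leakage were studied in~\cite{kifer,alvim}, and they admit large families of solutions. Additive monotones have been classified for pairs of distributions~\cite{mu} and for conditional entropies~\cite{rubboli}, where the answer is a family of mixtures of R\'enyi quantities. Optimizing over measurements gives the minimal quantum extension of a classical monotone~\cite{gour}. The results closest to ours concern particular members of the R\'enyi family. Holevo~\cite{holevo79} discovered the superadditivity of measured Shannon capacity. Berta, Fawzi, and Tomamichel~\cite{berta} showed that measured and sandwiched R\'enyi divergences differ on noncommuting faithful states for all orders in $(1/2,\infty)$. Yang, Yu, and Cheng~\cite{yang} introduced a quantum maximal $\alpha$-leakage and showed that it regularizes to the sandwiched R\'enyi capacity. These arguments work with explicit formulas. In the present problem the measure is an unknown and possibly discontinuous function, so every comparison between two encodings must come from an exact simulation.

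The proof borrows four ingredients. The first is the tile without a spectrum of Kolountzakis and Matolcsi~\cite{km}, together with Somlai's observation~\cite{somlai} that the product of such a tile and its tiling complement is spectral. The second is the theorem of Frenkel and Weiner~\cite{fw} on simulating a quantum system by a classical one of the same size, whose cases of equality we analyze. The others are the barrier argument of Spielman and Srivastava~\cite{ss} and the equiangular frames given by Singer difference sets~\cite{singer,xia}.

Section~\ref{sec:main} states the requirements and the main theorems. The lower bound is then established for successively noisier encodings: erasure channels and tight frames in Section~\ref{sec:erasure}, and symmetric channels in Section~\ref{sec:symmetric}. Section~\ref{sec:conc} discusses the scope of the results and open questions. All proofs are collected in Appendix~\ref{sec:proofs}.

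\subsection{Preliminary Definitions and Notation}
All alphabets, dimensions, mixtures, and sets of measurement outcomes are finite. We write $\log$ for $\log_2$.

An \textit{encoding} $W$ assigns a density operator $W_x$ to every letter $x$ of an input alphabet $\X$. It is \textit{classical} if these operators are diagonal in a fixed basis. It is then identified with a channel $V(y|x)$, and we set
\[
\|V\|:=\sum_y\max_{x}V(y|x).
\]
Applying a positive operator-valued measure (POVM) $F=\{F_y\}_y$ to $W$ gives the classical encoding $(F\circ W)(y|x):=\tr(W_xF_y)$. Maximal quantum leakage is~\cite[Theorem~1]{farokhi}
\begin{align}\label{eqn:Q}
\Q(W)=\sup_F\log\|F\circ W\|.
\end{align}
The quantity $2^{\Q(W)}/|\X|$ is the optimal probability of identifying a uniformly distributed letter~\cite{xiao}. Hence the supremum is attained, and semidefinite duality~\cite{krs} gives
\begin{align}\label{eqn:dual}
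2^{\Q(W)}=\min\{\tr Y: Y\geq W_x\ \ \forall x\in\X\}.
\end{align}

The \textit{index encoding} $\id_N$ maps $x\in\{1,\dots,N\}$ to $\ketbra{x}$. The tensor product $W\otimes W'$ maps $(x,x')$ to $W_x\otimes W'_{x'}$. The direct sum $\bigoplus_m W^{(m)}$ has inputs $(m,x)$, and releases the classical label $m$ together with the state $W^{(m)}_x$. Mixtures of encodings with the same alphabet and Hilbert space are taken letter by letter.

A \textit{basic measurement} on $\mathbb{C}^d$ is a list of $d^2$ weights $c_y\geq0$ and unit vectors $f_y$ such that $\sum_yc_y\ketbra{f_y}=I$. Basic measurements form a compact set. Every POVM is a mixture of post-processed basic measurements~\cite{davies}. Indeed, after the effects are split into rank-one operators, the admissible weights form a polytope whose vertices have at most $d^2$ nonzero entries.

Finally, the Frenkel--Weiner theorem~\cite[Theorem~3]{fw} states that, if $W$ has dimension $d$, then every $F\circ W$ is a mixture of deterministic maps that each take at most $d$ values.

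\section{Characterization of Maximal Quantum Leakage}\label{sec:main}
We first specify when one encoding reveals no more than another.

\begin{definition}[Simulation]
An encoding $W$ simulates an encoding $V$, written $V\preceq W$, if
\[
V_z=\sum_s\pi_s\,\mathcal{N}_s(W_{h_s(z)})\quad\text{for all }z,
\]
where $\pi$ is a probability distribution, the $h_s$ are maps between the input alphabets, and the $\mathcal{N}_s$ are quantum channels.
\end{definition}

Here $s$ is a public random seed that is independent of the data. We refer to $h_s$ as the sender and to $\mathcal{N}_s$ as the receiver. The relation $\preceq$ is transitive and is preserved by tensor products and direct sums. A mixture of encodings simulated by $W$ is also simulated by $W$.

\begin{definition}[Admissible Leakage Measure]\label{def:adm}
A real-valued function $\Lk$ of encodings is admissible if it satisfies the following requirements.
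\begin{itemize}
\item[(R1)] Operationality: $\Lk(W)=\sup_F\Lk(F\circ W)$.
\item[(R2)] Data processing: $\Lk(V)\leq\Lk(W)$ if $V\preceq W$.
\item[(R3)] Composition: $\Lk(W\otimes W')\leq\Lk(W)+\Lk(W')$.
\item[(R4)] Normalization: $\Lk(\id_N)=\log N$ for all $N$.
\end{itemize}
\end{definition}

Requirement (R1) says that a state leaks what can be measured from it. Requirement (R2) holds whenever $\Lk$ does not increase under pre- and post-processing and is quasiconvex, i.e., a mixture leaks no more than its worst component; compare~\cite{kifer}. Given (R2), requirement (R3) is equivalent to the usual rule for two releases of the same secret, namely that $x\mapsto W_x\otimes W'_x$ leaks at most $\Lk(W)+\Lk(W')$. Like $\Q$, the function $\Lk$ does not depend on a prior.

\begin{theorem}[Minimality]\label{tho:min}
Maximal quantum leakage is admissible, and every admissible $\Lk$ satisfies
\[
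\Lk(W)\geq\Q(W)\quad\text{for all encodings }W.
\]
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{proof:min}.
\end{proof}

Equality cannot be concluded from (R1)--(R4), because $\log\lceil2^{\Q}\rceil$ is also admissible. It does follow if leakage is additive over independent releases, as required in~\cite{issa}. Normalization then only fixes the unit.

\begin{theorem}[Uniqueness]\label{tho:unique}
A real-valued function $\Lk$ of encodings satisfies (R1), (R2), and $\Lk(W\otimes W')=\Lk(W)+\Lk(W')$ for all $W,W'$ if and only if $\Lk=c\,\Q$ for a constant $c\geq0$.
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{proof:unique}.
\end{proof}

Theorem~\ref{tho:min} also shows that the advantage of joint measurements is not a peculiarity of Shannon information.

\begin{theorem}[Superadditivity]\label{tho:super}
Let $\ell$ be a real-valued function of classical encodings that is quasiconvex, does not increase under pre- and post-processing, and satisfies $\ell(\id_N)=\log N$. Assume that $\ell(T)<\log\|T\|$ for at least one channel $T$. Define $\ell^{\mathrm{M}}(W):=\sup_F\ell(F\circ W)$. Then there exist encodings $W,W'$ such that
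\[
\ell^{\mathrm{M}}(W\otimes W')>\ell^{\mathrm{M}}(W)+\ell^{\mathrm{M}}(W').
\]
\end{theorem}

\begin{proof}
Deferred to Appendix~\ref{proof:super}.
\end{proof}

This applies, for instance, to the R\'enyi capacity of every order $\alpha\in[0,\infty)$, to zero-error capacity, and to the logarithm of the Lov\'asz number of the confusability graph. The next proposition shows that the requirements are not redundant.

\begin{proposition}\label{prop:necessary}
The lower bound in Theorem~\ref{tho:min} fails if any one of (R1)--(R4) is removed. Theorem~\ref{tho:unique} fails if (R2) is required only for simulations without a public seed.
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:necessary}.
\end{proof}

\section{Leakage of Erasure Channels and Tight Frames}\label{sec:erasure}
Requirement (R4) only concerns perfectly distinguishable states, and no continuity is available for passing to noisy ones. The first task is therefore to find a noisy encoding whose leakage is fixed by zero-error considerations alone.

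Kolountzakis and Matolcsi~\cite[Proposition~3.2]{km} constructed subsets $A,B$ of the group $\G=\mathbb{Z}_6^5\times\mathbb{Z}_{15}$ with two properties. First, every element of $\G$ is uniquely of the form $a+b$ with $a\in A$ and $b\in B$. Second, no set of characters of $\G$ restricts to an orthogonal basis of $\mathbb{C}^A$. Put $d=|A|$, $d'=|B|$, and $g=dd'=|\G|$. Define encodings $\Psi$ and $\Psi'$, whose inputs are the $g$ characters $x$ of $\G$, by the pure states
\[
\ket{\psi_x}=\sum_{a\in A}\frac{x(a)}{\sqrt d}\ket{a},\qquad
\ket{\psi'_x}=\sum_{b\in B}\frac{x(b)}{\sqrt{d'}}\ket{b}.
\]
By the first property, the vectors $\ket{\psi_x}\otimes\ket{\psi'_x}$ are the normalized characters of $\G$, so they are orthonormal~\cite{somlai}. Thus
\begin{align}\label{eqn:tile}
\id_{g}\preceq\Psi\otimes\Psi'.
\end{align}
By the second property, \textit{the states of $\Psi$ contain no orthonormal basis of $\mathbb{C}^d$}. These are the only facts about the construction that we use.

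For admissible $\Lk$, the Frenkel--Weiner theorem together with (R1), (R2), and (R4) gives
\begin{align}\label{eqn:partner}
\Lk(\Psi')\leq\log d'.
\end{align}
Hence $\Lk(\Psi)\geq\log d$ by~\eqref{eqn:tile} and (R3), although no measurement of $\Psi$ distinguishes $d$ letters without error. The next proposition accumulates this discrepancy.

A \textit{sequential measurement} of $\Psi^{\otimes n}$ applies a basic measurement to each factor in turn, chosen as a function of the earlier outcomes. Let $\A_n$ be the compact set of classical encodings obtained in this way, with $\A_0=\{\id_1\}$.

\begin{proposition}\label{prop:peel}
Let $\Lk$ be admissible. If an encoding $T$ simulates every member of $\A_n$, then $\Lk(T)\geq n\log d$.
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:peel}.
\end{proof}

The point is that $T$ need not simulate entangled measurements of $\Psi^{\otimes n}$. Sequential measurements are noisy enough that a fixed fraction of the $n\log d$ bits can be sent unreliably. Let $E_N$ be the \textit{erasure channel} with $N$ inputs that outputs its input with probability $1/4$ and an erasure symbol otherwise.

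\begin{proposition}\label{prop:simulate}
There are $\theta\in(0,1)$ and integers $K_n=\Theta(n\theta^nd^n)$ and $N_n=\Theta(n\theta^{-n})$ such that, for all large $n$, the encoding $\id_{K_n}\otimes E_{N_n}$ simulates every member of $\A_n$.
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:simulate}.
\end{proof}

The two propositions, with (R3) and (R4), give $\Lk(E_{N_n})\geq n\log(1/\theta)-O(\log n)$. Since $E_N\preceq E_{N+1}$, every admissible $\Lk$ satisfies
\begin{align}\label{eqn:erasure}
\Lk(E_N)\geq(1-o(1))\log N\quad\text{as }N\to\infty.
\end{align}

An encoding into pure states in dimension $D$ is a \textit{tight frame} if the average of its states under some prior is $I/D$. Tensor powers of a tight frame simulate erasure channels of nearly full size, by unambiguous discrimination. This yields the following bound.

\begin{proposition}\label{prop:frame}
If $\Lk$ is admissible and $W$ is a tight frame in dimension $D$, then $\Lk(W)\geq\log D$.
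\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:frame}.
\end{proof}

\section{Leakage of Symmetric Channels}\label{sec:symmetric}
An erasure channel tells the adversary when it has failed, whereas a general channel does not. To handle undetected errors we use (R1) a second time. By Proposition~\ref{prop:frame}, some measurements of a tight frame must leak nearly $\log D$ bits. We now determine which ones can do so.

For a classical encoding $V$, let $\kappa(V)$ be the least expected number of values taken by a random deterministic map whose average is $V$. The Frenkel--Weiner theorem gives $\kappa(F\circ W)\leq D$ in dimension $D$. Call a basic measurement \textit{aligned} with a pure-state encoding if every $f_y$ of positive weight is parallel to one of its states.

\begin{proposition}\label{prop:strict}
Let $W$ be an encoding into pure states in dimension $D\geq3$, no two of which are orthogonal and any three of which are linearly independent. If the basic measurement $M$ is not aligned with $W$, then $\kappa(M\circ W)<D$.
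\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:strict}.
\end{proof}

Let $q$ be a prime, $D=q+1$, and $v=q^2+q+1$. By Singer's theorem~\cite{singer}, there is a set $\Delta\subset\mathbb{Z}_v$ of size $D$ such that every nonzero residue is a difference of two elements of $\Delta$ in exactly one way. As in~\cite{xia}, let $\Xi_q$ encode $x\in\mathbb{Z}_v$ into
\[
\ket{\xi_x}=\frac{1}{\sqrt D}\sum_{a\in\Delta}e^{2\pi iax/v}\ket{a}.
\]
This is a tight frame under the uniform prior, and
\begin{align}\label{eqn:etf}
|\braket{\xi_x}{\xi_{x'}}|^2=q/D^2\in(0,1/4)\quad\text{for }x\neq x'.
\end{align}
Measuring it with the POVM $\{(D/v)\ketbra{\xi_y}\}_y$ gives the \textit{symmetric channel} $S_q$. This channel has $v$ letters, outputs the correct one with probability $D/v$, and outputs a uniformly chosen wrong one otherwise.

\begin{proposition}\label{prop:symmetric}
If $\Lk$ is admissible, then $\Lk(S_q)\geq\log(q+1)$ for every prime $q$.
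\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{proof:symmetric}.
\end{proof}

Any classical encoding $T$, assisted by a noiseless message with $\lceil(q+1)/\|T\|\rceil$ values, simulates $S_q$ once $q$ is large. Theorem~\ref{tho:min} follows by letting $q\to\infty$.

\section{Conclusions and Future Work}\label{sec:conc}
We proved that maximal quantum leakage is the least measure satisfying operationality, data processing, composition, and normalization, and that it is the only additive one among them. An analyst who wants a less conservative figure must give up one of these requirements. The theorems assume that the requirements hold exactly and that the measure is finite. Relaxing these assumptions leads to the following questions.

\begin{itemize}
\item \textit{Approximate Composition}: Smoothed one-shot quantities typically compose up to correction terms, and are not excluded by our results. It would be useful to know how small the correction in (R3) can be for an operational measure that lies substantially below $\Q$.
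\item \textit{Unbounded Measures}: Local differential privacy and measures based on pairwise fidelity are infinite on index encodings. Classifying the additive operational measures that may take the value $+\infty$ would place them in a common framework with $\Q$.
\item \textit{Restricted Adversaries}: The proof uses joint measurements on systems of unbounded dimension. Other measures may become admissible if the adversary's quantum memory or measurements are restricted.
\end{itemize}

\appendix

\section{Proofs of the Results}\label{sec:proofs}
We first prove two lemmas on exact simulation, then Propositions~\ref{prop:peel}--\ref{prop:symmetric}, and finally the results of Section~\ref{sec:main}.

\subsection{Tools for Exact Simulation}
The first lemma is a one-shot form of the fact that $\log\|V\|$ is the asymptotic cost of simulating $V$ exactly with shared randomness~\cite{clmw}.

\begin{lemma}\label{lemma:exact}
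A classical encoding $V$ with input alphabet $\X$ and $\|V\|\leq\lambda$ is a mixture of deterministic maps that each take at most $2\lambda(\ln|\X|+2)$ values.
\end{lemma}

\begin{proof}
By the separation theorem, it suffices to find, for every real function $t(x,y)$, a set $Z$ of outputs of at most the stated size such that
\[
\sum_x\max_{y\in Z}t(x,y)\geq\sum_{x,y}V(y|x)t(x,y).
\]
Let $p(y)=\max_xV(y|x)/\|V\|$, so that $V(y|x)\leq\lambda p(y)$. Let $m_x$ be a median of $t(x,\cdot)$ under $V(\cdot|x)$. Each set $\{y:t(x,y)\geq m_x\}$ has $p$-probability at least $1/(2\lambda)$. By sampling from $p$ and a union bound, some set $Z_1$ of at most $2\lambda\ln|\X|+1$ outputs meets all of these sets.

Let $Z_2$ consist of $\lceil2\lambda\rceil$ independent samples from $p$. For $s\geq m_x$, the set $\{y:t(x,y)>s\}$ has $V(\cdot|x)$-probability $\nu_x(s)\leq1/2$. The set $Z_2$ meets it with probability at least $1-e^{-2\nu_x(s)}\geq\nu_x(s)$. Therefore,
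\begin{align*}
\mathbb{E}\max_{y\in Z_1\cup Z_2}t(x,y)
&\geq m_x+\int_{m_x}^\infty\nu_x(s)\,\mathrm{d}s\\
&\geq\sum_yV(y|x)t(x,y).
\end{align*}
Summing over $x$ shows that some realization of $Z=Z_1\cup Z_2$ works. Its size is within the bound because $\lambda\geq1$.
\end{proof}

The second lemma lets the summands of a direct sum pool their resources.

\begin{lemma}\label{lemma:pool}
Let $U_1,\dots,U_J$ be encodings. For $m=1,\dots,K$, let $V_m=\sum_j\pi_{mj}V_{mj}$ be a mixture with $V_{mj}\preceq U_j$. Then
\[
\bigoplus_mV_m\preceq\bigoplus_j(U_j\otimes\id_{k_j}),\qquad k_j:=\Big\lceil\sum_m\pi_{mj}\Big\rceil,
\]
where summands with $k_j=0$ are omitted.
\end{lemma}

\begin{proof}
The nonnegative matrices with unit row sums and column sums at most $k_j$ form a bipartite transportation polytope, whose vertices are integral. Hence $(\pi_{mj})$ is an average of assignments $m\mapsto j(m)$ that use each $j$ at most $k_j$ times. The encoding $\bigoplus_mV_m$ is the corresponding mixture of the encodings $\bigoplus_mV_{m,j(m)}$. Each of these is simulated by giving every $m$ its own copy of $U_{j(m)}$ in the direct sum.
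\end{proof}

We also need a substitute for continuity. Let $U,V$ be classical encodings with the same alphabets, and let $0<\varepsilon<1$. We say that $V$ is \textit{$\varepsilon$-close} to $U$ if $V(y|x)>(1-\varepsilon)U(y|x)$ whenever $U(y|x)>0$. This defines an open neighborhood of $U$, in which
\begin{align}\label{eqn:close}
V=(1-\varepsilon)U+\varepsilon V'\quad\text{for some }V'\preceq\id_{|\X|}.
\end{align}
For a set $\A$ of classical encodings with common alphabets, $\overline{\A}$ denotes the set of all mixtures of classically post-processed members of $\A$.

\subsection{Proof of Proposition~\ref{prop:peel}: Measuring One Factor at a Time}\label{proof:peel}
For a set $\mathcal{F}$ of encodings with a common input alphabet $\X$, define
\[
\Lambda(\mathcal{F}):=\limsup_{K\to\infty}\sup_{V_1,\dots,V_K\in\mathcal{F}}\Big[\Lk\Big(\bigoplus_{m=1}^KV_m\Big)-\log K\Big].
\]
By (R2) and (R4), $0\leq\Lambda(\mathcal{F})\leq\log|\X|$. Write $\mathcal{F}\otimes W$ for $\{V\otimes W:V\in\mathcal{F}\}$. We show that, for every $k\geq0$,
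\begin{align}
\Lambda(\overline{\A}_k)+\log g&\leq\Lambda(\A_k\otimes\id_g)\label{eqn:peel1}\\
&\leq\Lambda(\A_k\otimes\Psi)+\log d'\label{eqn:peel2}\\
&\leq\Lambda(\overline{\A}_{k+1})+\log d'.\label{eqn:peel3}
\end{align}

For~\eqref{eqn:peel1}, fix $\varepsilon$. By compactness, there are $U_1,\dots,U_J\in\A_k$ such that every member of $\A_k$ is $\varepsilon$-close to one of them. Let $V_1,\dots,V_K\in\overline{\A}_k$. By~\eqref{eqn:close}, each $V_m$ is a mixture of encodings simulated by the $U_j$, with total weight $1-\varepsilon$, and an encoding simulated by $\id_{g^k}$, with weight $\varepsilon$. Apply Lemma~\ref{lemma:pool}, use $\id_{g^k}\preceq U_1\otimes\id_{g^k}$, and round the multiplicity of each $U_j$ up to a multiple of $g$. This shows that $\bigoplus_mV_m$ is simulated by a direct sum of $K'$ members of $\A_k\otimes\id_g$, where
\[
K\leq gK'\leq(1+\varepsilon g^k)K+O(1).
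\]
The last term is independent of $K$ and of the $V_m$. Apply (R2), let $K\to\infty$, and then let $\varepsilon\to0$.

For~\eqref{eqn:peel2}, note that~\eqref{eqn:tile} gives
\[
\bigoplus_m(V_m\otimes\id_g)\preceq\Big(\bigoplus_m(V_m\otimes\Psi)\Big)\otimes\Psi',
\]
and use (R2), (R3), and~\eqref{eqn:partner}.

For~\eqref{eqn:peel3}, let $V_m\in\A_k$ and consider a POVM on the output of $\bigoplus_m(V_m\otimes\Psi)$. The label $m$ and the output $y$ of $V_m$ are classical. The POVM is therefore equivalent to reading $(m,y)$ and then applying a POVM $F^{m,y}$ to the state of $\Psi$. Each $F^{m,y}$ is a mixture of post-processed basic measurements, and the components can be drawn in advance, independently for every $y$. For fixed $m$, the resulting channel $V'_m$ thus belongs to $\overline{\A}_{k+1}$. The measured encoding is simulated by $\bigoplus_mV'_m$, so (R1) and (R2) give~\eqref{eqn:peel3}.

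Since $g=dd'$, induction yields $\Lambda(\overline{\A}_n)\geq n\log d$. If $T$ simulates every member of $\A_n$, then $\bigoplus_{m=1}^KV_m\preceq T\otimes\id_K$ for all $V_m\in\overline{\A}_n$. Hence $\Lambda(\overline{\A}_n)\leq\Lk(T)$ by (R2)--(R4).

\subsection{Proof of Proposition~\ref{prop:simulate}: Simulation with an Erasure Channel}\label{proof:simulate}
The idea is to send the outputs that are expensive to describe through the erasure channel, and to send a cheaper fallback output noiselessly. The fallback must be a legitimate output, and it must also serve as a partial description of the expensive one.

\textit{Step 1: a gap in a single round.} For a basic measurement $M=(c_y,f_y)_y$ on $\mathbb{C}^d$, put
\[
a_M(x,y):=|\braket{f_y}{\psi_x}|^2,\quad r_M(x):=\sum_yc_y\,a_M(x,y)^2.
\]
Since $\sum_yc_y=d$ and $\sum_yc_ya_M(x,y)=1$, we have $0<r_M(x)\leq1$. Moreover, $r_M(x)=1$ only if every $f_y$ of positive weight is parallel or orthogonal to $\psi_x$. Define
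\[
\beta:=\max_M\sum_yc_y\max_x\big[a_M(x,y)\,r_M(x)\big]\in(0,d].
\]
Suppose that $\beta=d$. For a maximizing $M$, every $f_y$ of positive weight is then parallel to a state $\psi_x$ with $r_M(x)=1$. These states are pairwise parallel or orthogonal and span $\mathbb{C}^d$. They therefore contain an orthonormal basis, which is impossible for $\Psi$. Thus $\beta<d$. Set
\[
\theta:=(\beta/d)^{1/4},\qquad\tau:=\theta^n,
\]
and take $n$ large enough that $\tau\leq1/32$.

\textit{Step 2: the expensive outputs.} Fix $V\in\A_n$. From now on $x$ and $y$ denote strings of length $n$. Let $M_i$ be the measurement in round $i$, which depends on $y_1,\dots,y_{i-1}$. The effect of the transcript $y$ is $c_y\ketbra{f_y}$, where $c_y$ is the product of the weights and $f_y$ is the tensor product of the vectors along $y$. Discard the transcripts with $c_y=0$. With $\psi_x=\bigotimes_i\psi_{x_i}$, put
\begin{align*}
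a(x,y)&:=|\braket{f_y}{\psi_x}|^2=\prod_ia_{M_i}(x_i,y_i),\\
r(x,y)&:=\prod_ir_{M_i}(x_i).
\end{align*}
Then $V(y|x)=c_ya(x,y)$ and $\sum_yc_y=d^n$. Summing over $y_n,y_{n-1},\dots,y_1$ in this order gives
\begin{align}
\sum_yc_y\,\frac{a(x,y)^2}{r(x,y)}&=1,\label{eqn:mart1}\\
\sum_yc_y\max_x\big[a(x,y)r(x,y)\big]&\leq\beta^n=\tau^4d^n.\label{eqn:mart2}
\end{align}
Define
\begin{align*}
\Gamma_x&:=\{y:a(x,y)>\tau,\ r(x,y)<\tau^3\},\\
w_y&:=c_y\Big(\tau+\tau^{-3}\max_x\big[a(x,y)r(x,y)\big]\Big).
\end{align*}
By construction, $V(y|x)\leq w_y$ for $y\notin\Gamma_x$, and $w_y\geq\tau c_y$. Equations~\eqref{eqn:mart1} and~\eqref{eqn:mart2} imply
\begin{align}\label{eqn:light}
\sum_{y\in\Gamma_x}c_y\leq\tau,\qquad\sum_yw_y\leq2\tau d^n.
\end{align}

\textit{Step 3: the fallback outputs.} For transcripts $y,u$, let $b(y,u):=|\braket{f_y}{f_u}|^2$. Fix $x$ and $y\in\Gamma_x$. Inserting $I=\sum_uc_u\ketbra{f_u}$ into $\braket{f_y}{\psi_x}$ gives
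\[
\sqrt{a(x,y)}\leq\sum_uc_u\sqrt{b(y,u)\,a(x,u)}.
\]
By~\eqref{eqn:light}, the terms with $u\in\Gamma_x$ contribute at most $\tau\leq\frac12\sqrt{a(x,y)}$. In each remaining term, write the product under the root as the minimum of its two factors times their maximum. Since $\sum_uc_u[b(y,u)+a(x,u)]=2$, the Cauchy--Schwarz inequality gives
\[
\sum_{u\notin\Gamma_x}c_u\min\{b(y,u),a(x,u)\}\geq\frac{a(x,y)}{8}.
\]
Split the probability $V(y|x)$ among the $u\notin\Gamma_x$ in proportion to these terms. We obtain numbers $P_x(u,y)\geq0$, set to zero unless $y\in\Gamma_x$ and $u\notin\Gamma_x$, such that
\begin{align}
\sum_uP_x(u,y)&=V(y|x)\,\mathbf{1}\{y\in\Gamma_x\},\label{eqn:marg}\\
P_x(u,y)&\leq8c_yc_u\min\{b(y,u),a(x,u)\}.\label{eqn:joint}
\end{align}
Let $P_x(u):=\sum_yP_x(u,y)$. By~\eqref{eqn:light} and~\eqref{eqn:joint}, $P_x(u)\leq8\tau V(u|x)$. Hence
\begin{align}\label{eqn:room}
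4P_x(u)\leq V(u|x)\,\mathbf{1}\{u\notin\Gamma_x\}\leq w_u.
\end{align}

\textit{Step 4: the simulation.} For each $u$, define a channel $H_u$ by $H_u(y|x):=4P_x(u,y)/w_u$, with the remaining probability assigned to an extra output $\bot$. This is legitimate by~\eqref{eqn:room}. By~\eqref{eqn:joint} and $w_u\geq\tau c_u$,
\[
\|H_u\|\leq1+\frac{32}{\tau}\sum_yc_y\,b(y,u)\leq\frac{33}{\tau}.
\]
By Lemma~\ref{lemma:exact}, $H_u$ is a mixture, with weights $\pi_u(\varphi)$, of deterministic maps $\varphi$ that take at most
\[
N_n:=\lceil66\,\tau^{-1}(n\ln g+2)\rceil
\]
values. Now consider the channel that, on input $x$, produces
\begin{itemize}
\item the label $(u,\varphi)$ with probability $w_u\pi_u(\varphi)\mathbf{1}\{\varphi(x)\neq\bot\}$;
\item the label $u$ with probability $V(u|x)\mathbf{1}\{u\notin\Gamma_x\}-3P_x(u)$.
\end{itemize}
These numbers are nonnegative by~\eqref{eqn:room}. For fixed $u$, the labels $(u,\varphi)$ have total probability $4P_x(u)$, so all the numbers sum to one by~\eqref{eqn:marg}. The label channel has norm $\|\cdot\|$ at most $2\sum_uw_u\leq4\tau d^n$. By Lemma~\ref{lemma:exact}, the sender and the receiver can share an exact sample of the label by using a public seed and $\id_{K_n}$, where
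\[
K_n:=\lceil8\tau d^n(n\ln g+2)\rceil.
\]

If the label is $u$, the receiver outputs $u$. If it is $(u,\varphi)$, the sender transmits through $E_{N_n}$ the position of $\varphi(x)$ among the values of $\varphi$. The receiver outputs $\varphi(x)$ if it arrives, and outputs $u$ if it is erased.

Successful transmissions produce $y$ with probability
\[
\frac14\sum_uw_uH_u(y|x)=V(y|x)\,\mathbf{1}\{y\in\Gamma_x\}.
\]
Erasures produce $u$ with probability $3P_x(u)$. Together with the label $u$, they produce it with probability $V(u|x)\mathbf{1}\{u\notin\Gamma_x\}$. The output therefore has distribution exactly $V(\cdot|x)$. The integers $K_n$ and $N_n$ do not depend on $V$, and they have the stated orders because $4\tau d^n\geq1$.

\subsection{Proof of Proposition~\ref{prop:frame}: Tight Frames}\label{proof:frame}
The following lemma is a form of restricted invertibility. Its proof adapts the barrier argument of~\cite{ss}.

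\begin{lemma}\label{lemma:usd}
A tight frame in dimension $m\geq16$ simulates $E_{\lfloor m/16\rfloor}$.
\end{lemma}

\begin{proof}
Let $b_k=1/2-2k/m$. We show by induction that, for $k\leq m/16$, there are states $\phi_1,\dots,\phi_k$ of the frame whose Gram matrix $G_k$ satisfies
\[
G_k>b_kI,\qquad\tr\big[(G_k-b_kI)^{-1}\big]\leq6k.
\]
The case $k=0$ is vacuous. Suppose that the claim holds for $k$ and that $k+1\leq m/16$. Put $b=b_{k+1}$ and $R=(G_k-bI)^{-1}$. The inequality $1/(t-\delta)\geq1/t+\delta/t^2$, valid for $t>\delta>0$, gives
\begin{align}\label{eqn:barrier}
\tr R+\frac2m\tr R^2\leq6k.
\end{align}
Draw a state $\phi$ from a prior with average $I/m$. Let $z$ be the vector with entries $\braket{\phi_j}{\phi}$, so that $\mathbb{E}[zz^\dag]=G_k/m$. Let $\sigma=1-b-z^\dag Rz$. Since $b\leq1/2$,
\begin{align*}
\mathbb{E}[\sigma]&=1-b-\frac{k+b\tr R}{m}\geq\frac12-\frac{4k}{m}\geq\frac14,\\
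\mathbb{E}[1+z^\dag R^2z]&=1+\frac{\tr R+b\tr R^2}{m}\leq\frac{11}{8}+\frac{\tr R^2}{2m}.
\end{align*}
Hence some $\phi$ satisfies $1+z^\dag R^2z\leq(6+\frac2m\tr R^2)\sigma$, and in particular $\sigma>0$. Take it as $\phi_{k+1}$. The number $\sigma$ is the Schur complement of $G_k-bI$ in $G_{k+1}-bI$, so $G_{k+1}>bI$. By block inversion and~\eqref{eqn:barrier},
\[
\tr\big[(G_{k+1}-bI)^{-1}\big]=\tr R+\frac{1+z^\dag R^2z}{\sigma}\leq6(k+1).
\]

For $N=\lfloor m/16\rfloor$ we obtain $G_N>I/4$. Let $\tilde\phi_1,\dots,\tilde\phi_N$ be the dual basis of $\phi_1,\dots,\phi_N$ in their span. The nonzero eigenvalues of $\sum_j|\tilde\phi_j\rangle\langle\tilde\phi_j|$ are those of $G_N^{-1}$, and are less than $4$. The operators $\frac14|\tilde\phi_j\rangle\langle\tilde\phi_j|$ can therefore be completed to a POVM by one erasure outcome. On the chosen states, this POVM realizes $E_N$.
\end{proof}

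If $D=1$, the proposition follows from $\id_1\preceq W$. Otherwise, $W^{\otimes n}$ is a tight frame in dimension $D^n$. By (R2), (R3), Lemma~\ref{lemma:usd}, and~\eqref{eqn:erasure},
\[
n\Lk(W)\geq\Lk(E_{\lfloor D^n/16\rfloor})\geq(1-o(1))\,n\log D.
\]
Divide by $n$ and let $n\to\infty$.

\subsection{Proof of Proposition~\ref{prop:strict}: Measurements That Are Not Aligned}\label{proof:strict}
The function $\kappa$ is convex and does not increase under post-processing. We may therefore delete zero effects and merge parallel ones, so that the effects $F_y=c_y\ketbra{f_y}$ are nonzero and pairwise nonparallel. Denote the states by $\phi_x$ and the measured channel by $V$. Call an output $y$ aligned if $f_y$ is parallel to some $\phi_x$.

As in~\cite{fw}, suppose that a random set $Z$ of outputs satisfies
\begin{align}\label{eqn:hall}
\mathbb{P}\{Z\cap C\neq\emptyset\}\geq V(C|x)
\end{align}
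for every $x$ and every set $C$ of outputs. By the max-flow min-cut theorem, for each $x$ there is a coupling of $Z$ with an output of law $V(\cdot|x)$ that lies in $Z$. Drawing these outputs independently given $Z$ defines a random map with values in $Z$. Hence $\kappa(V)\leq\mathbb{E}|Z|$.

Write $F_C=\sum_{y\in C}F_y$, and give each set $Z$ of $D$ outputs the probability $\det F_Z$. By the Cauchy--Binet formula, this is a probability distribution and
\begin{align*}
\mathbb{P}\{Z\cap C\neq\emptyset\}&=1-\det(I-F_C)\\
&\geq\lambda_{\max}(F_C)\geq V(C|x).
\end{align*}
Suppose that equality holds throughout and $V(C|x)<1$. Then $F_C$ has rank at most one and, if it is nonzero, its range is spanned by $\phi_x$. Thus~\eqref{eqn:hall} is strict unless $C$ is empty, $C$ consists of one aligned output, or $V(C|x)=1$.

Choose an output $y_0$ that is not aligned, and extend $f_{y_0}$ to a basis of $\mathbb{C}^D$ among the $f_y$. The corresponding set $Z_0$ has positive probability. We claim that there is a set $Z_1$ of at most $D-1$ outputs that contains all aligned members of $Z_0$ and meets the support of every $V(\cdot|x)$.

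If $Z_0$ has an aligned member, take $Z_1=Z_0\setminus\{y_0\}$. An aligned output lies in every support, because no two states are orthogonal.

Otherwise, build $Z_1$ greedily. While some state is orthogonal to all vectors chosen so far, add an $f_y$ that is not orthogonal to it. Each new vector is linearly independent of the earlier ones. If the process reaches $D-2$ vectors, the states orthogonal to all of them lie in a plane, so there are at most two such states. One more output then suffices, since
\[
0\neq\braket{\phi_x}{\phi_{x'}}=\sum_yc_y\braket{\phi_x}{f_y}\braket{f_y}{\phi_{x'}}
\]
shows that any two supports intersect. This proves the claim.

Move a small probability $\eta>0$ from $Z_0$ to $Z_1$. The finitely many strict inequalities in~\eqref{eqn:hall} persist. In the remaining cases the left-hand side does not decrease, by the choice of $Z_1$. Therefore $\kappa(V)\leq D-\eta$.

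\subsection{Proof of Proposition~\ref{prop:symmetric}: Symmetric Channels}\label{proof:symmetric}
By~\eqref{eqn:etf}, no two states of $\Xi_q$ are orthogonal, and the Gram matrix of any three is strictly diagonally dominant. Hence Proposition~\ref{prop:strict} applies. Also by~\eqref{eqn:etf}, the Hilbert--Schmidt Gram matrix of the projectors $\ketbra{\xi_x}$ is positive definite, so they are linearly independent. An aligned measurement $M$ must therefore put total weight $D/v$ on each state, which gives $M\circ\Xi_q\preceq S_q$.

Let $\A$ be the compact set of channels $M\circ\Xi_q$ with $M$ basic. Fix $\varepsilon\in(0,1)$. Let $\mathcal{O}\subseteq\A$ be the relatively open set of channels that are $\varepsilon$-close to the channel of some aligned measurement. We have $\kappa\leq D$ on $\A$ and $\kappa<D$ on the compact set $\A\setminus\mathcal{O}$. By~\eqref{eqn:close} and convexity, $\kappa$ is upper semicontinuous. Thus there is $\delta>0$ such that $\kappa\leq D-\delta$ on $\A\setminus\mathcal{O}$.

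The encoding $\id_K\otimes\Xi_q$ is a tight frame in dimension $KD$. Any measurement of it amounts to reading the classical label and then measuring $\Xi_q$. By Proposition~\ref{prop:frame}, (R1), and (R2), there are $V_1,\dots,V_K\in\overline{\A}$ such that
\begin{align}\label{eqn:big}
\Lk\Big(\bigoplus_mV_m\Big)\geq\log(KD)-\frac1K.
\end{align}
Write $V_m$ as a mixture of post-processed members of $\A$, and let $\gamma_m$ be the total weight of the members outside $\mathcal{O}$. Put $\bar\gamma_K=\frac1K\sum_m\gamma_m$. We simulate the direct sum in two ways.

First, $\kappa(V_m)\leq D-\gamma_m\delta$. Lemma~\ref{lemma:pool}, with $U_j=\id_j$ for $j=1,\dots,v$, shows that $\bigoplus_mV_m\preceq\id_{K'}$ for some
\[
K'\leq K(D-\bar\gamma_K\delta)+v^2.
\]
By~\eqref{eqn:big}, (R2), and (R4), it follows that $\bar\gamma_K\to0$ as $K\to\infty$.

Second, by~\eqref{eqn:close}, $V_m$ is a mixture of an encoding simulated by $S_q$ and one simulated by $\id_v$, where the latter has weight at most $\gamma_m+\varepsilon$. Lemma~\ref{lemma:pool} and $\id_v\preceq S_q\otimes\id_v$ show that $\bigoplus_mV_m\preceq S_q\otimes\id_{K''}$ for some
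\[
K''\leq K\big(1+(\bar\gamma_K+\varepsilon)v\big)+v.
\]
Combining this with~\eqref{eqn:big} and (R2)--(R4), and letting $K\to\infty$, gives
\[
\log D\leq\Lk(S_q)+\log(1+\varepsilon v).
\]
Since $\varepsilon$ was arbitrary, the proposition follows.

\subsection{Proof of Theorem~\ref{tho:min}: Minimality}\label{proof:min}
For classical $V$, equation~\eqref{eqn:Q} gives $\Q(V)=\log\|V\|$. Hence $\Q$ satisfies (R1) and (R4). If $Y$ is feasible in~\eqref{eqn:dual} for $W$ and $V\preceq W$, then $\sum_s\pi_s\mathcal{N}_s(Y)$ is feasible for $V$ and has the same trace. This is (R2). Tensor products of feasible operators give (R3), and product measurements give the reverse inequality. Thus $\Q$ is admissible and additive.

Let $\Lk$ be admissible. By (R1) and~\eqref{eqn:Q}, it suffices to show that $\Lk(T)\geq\log\|T\|$ for every classical $T$. Let $\X$ be its input alphabet. Take a prime $q\geq|\X|$, and put $D=q+1$, $v=q^2+q+1$, and $K=\lceil D/\|T\|\rceil$.

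The encoding $T\otimes\id_K$ has at most $qD<v$ inputs. Identify them with a subset of $\mathbb{Z}_v$, and map the other elements of $\mathbb{Z}_v$ to an arbitrary input. Maximum-likelihood decoding then gives a channel from $\mathbb{Z}_v$ to itself whose diagonal entries sum to $K\|T\|\geq D$. Conjugating by a uniformly random public permutation preserves this sum and makes the matrix constant on and off the diagonal. Mixing with the channel that outputs a uniform letter lowers the sum to exactly $D$. The result is $S_q$, so $S_q\preceq T\otimes\id_K$.

By Proposition~\ref{prop:symmetric} and (R2)--(R4),
\[
\Lk(T)\geq\log D-\log\big\lceil D/\|T\|\big\rceil.
\]
The right-hand side tends to $\log\|T\|$ as $q\to\infty$.

\subsection{Proof of Theorem~\ref{tho:unique}: Uniqueness}\label{proof:unique}
Sufficiency was shown in Appendix~\ref{proof:min}. Conversely, $N\mapsto\Lk(\id_N)$ is nondecreasing and turns products into sums. Comparing $N^n$ with powers of two gives $\Lk(\id_N)=c\log N$, where $c=\Lk(\id_2)\geq0$. Also, $\Lk\geq0$ because every encoding simulates $\id_1$.

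For classical $V$ we have $\|V^{\otimes n}\|=\|V\|^n$. Lemma~\ref{lemma:exact}, (R2), and additivity give
\[
n\Lk(V)\leq c\log\big(2\|V\|^n(n\ln|\X|+2)\big).
\]
Hence $\Lk(V)\leq c\log\|V\|$, and (R1) gives $\Lk\leq c\,\Q$. This settles the case $c=0$. If $c>0$, then $\Lk/c$ is admissible, and Theorem~\ref{tho:min} gives the reverse inequality.

\subsection{Proof of Theorem~\ref{tho:super}: Superadditivity}\label{proof:super}
Every $F\circ W$ is a post-processing of $\id_{|\X|}$, so $\ell^{\mathrm{M}}$ is finite. It agrees with $\ell$ on classical encodings, and therefore satisfies (R1) and (R4). If $V\preceq W$, then $F\circ V$ is a mixture of pre-processed versions of the channels $\mathcal{N}_s^\dag(F)\circ W$. Quasiconvexity and monotonicity of $\ell$ give (R2). Since $\ell^{\mathrm{M}}(T)<\Q(T)$, Theorem~\ref{tho:min} shows that (R3) must fail.

\subsection{Proof of Proposition~\ref{prop:necessary}: Necessity of the Requirements}\label{proof:necessary}
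Each of the following four functions is smaller than $\Q$ on a binary symmetric channel with crossover probability in $(0,1/2)$.

Holevo capacity is the minimum over states $\omega$ of the largest relative entropy of $W_x$ with respect to $\omega$. It satisfies (R2)--(R4), by monotonicity, joint convexity, and additivity of relative entropy.

Accessible information under the uniform prior satisfies (R1) and (R4). It satisfies (R3) because, for independent $X$ and $X'$, the two terms in $I(XX';Y)=I(X;Y)+I(X';Y|X)$ are bounded by the accessible informations of the two factors.

Shannon capacity maximized over measurements satisfies (R1), (R2), and (R4), as shown in Appendix~\ref{proof:super}.

The function $\Q/2$ satisfies (R1)--(R3).

For the last statement, consider the logarithm of the dimension of the linear span of the operators $W_x$. It is additive and does not increase under pre- and post-processing without a public seed. It satisfies (R1), as is seen by using an informationally complete POVM. It equals one on both $\id_2$ and the binary symmetric channel above, so it is not a multiple of $\Q$.

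\end{document}
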